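\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\SB}{\mathrm{SB}}

\title{Exact Worst-Case Subsidy Frontiers for\\ Combinatorial and General Quasilinear Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

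\begin{document}
\maketitle

\begin{abstract}
We ask how much efficiency an outside subsidy can guarantee under Bayesian incentive compatibility and interim individual rationality. Bei, Li, Wu, and Zhou~\cite{BLWZ} answered this question for single-dimensional matching markets. We consider all quasilinear environments with finitely many outcomes, a status quo, private values, and independent finite-support types of any dimension. The \emph{attendance curve} of an environment gives its first-best gains from trade (GFT) when each agent is present independently with a given probability. For every attendance curve and every subsidy, we determine the exact worst-case second-best GFT among environments with that curve.

We then determine the exact frontier of two-sided combinatorial markets with submodular or XOS net valuations. An expected subsidy equal to a fraction $\delta\le1$ of the first-best GFT guarantees a fraction $2\sqrt\delta-\delta$ of it. This is tight already for one buyer with a coverage valuation and single-item sellers. Thus the half guarantee of additive markets drops to zero, while a $1\%$ subsidy guarantees $19\%$. Without a subsidy, the second best in these markets is at least the geometric mean of the first best and the optimal profit of a broker, which is also tight. The lower bounds come from a mechanism that sells a limited supply of surrogate types at market-clearing prices.
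\end{abstract}

\tableofcontents

\section{Introduction}

Many markets are run by an organizer who can put some money into them. A platform may pay bonuses to its users, and a government may cover the losses of a spectrum or land exchange. The return on this money is measured by the \emph{gains from trade} (GFT), the surplus created relative to the status quo. The largest feasible GFT is the \emph{first best}, $\FB$. When values and costs are private, reaching it usually requires outside funds~\cite{MS}. The largest GFT compatible with truthful reporting, voluntary participation, and a given budget is the \emph{second best}. This paper studies the following question.
\begin{quote}
\emph{In a general market, how much of the first best does a given subsidy guarantee?}
\end{quote}

Recent work gives sharp answers when values add up across trades. With no subsidy, the worst-case ratio is $1/2$ in bilateral trade~\cite{LQRW}, in matching markets~\cite{BLWZ,LQW}, and in multi-dimensional additive markets with downward-closed constraints~\cite{BCWWX}. Bei, Li, Wu, and Zhou~\cite{BLWZ} also found the whole \emph{subsidy--efficiency frontier} of single-dimensional matching markets, in terms of a Beta integral.

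These proofs account for surplus one trade at a time. They do not cover a buyer with a general submodular valuation, and they do not apply to public projects or externalities. We give an exact worst-case answer for general quasilinear environments, and a closed form for combinatorial markets.

\subsection{Our results}

Throughout, there are finitely many agents and outcomes, values are private, and types are independent with finite supports. Mechanisms are Bayesian incentive compatible (BIC) and interim individually rational (IR). Let $\SB_s$ be the largest GFT of such a mechanism with expected deficit at most $s$, and let $\Pi$ be the largest expected profit of such a mechanism.

Let $\varphi(\theta)$ be the expected first best when each agent is present independently with probability $\theta$ and absent agents must be left unaffected. We call $\varphi$ the \emph{attendance curve}. Its definition involves no incentives.

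\begin{theorem}[informal; see Theorem~\ref{thm:main}]
Every instance with attendance curve $\varphi$ satisfies, for all $s\ge0$,
\[
 \SB_s\ \ge\ \inf_{0<z\le1}\frac{\widehat\varphi(z)+(1-z)s}{z},
 \qquad
 \widehat\varphi(z):=\max_{z\le\theta\le1}\bigl\{\varphi(\theta)-(\theta-z)\varphi'(\theta)\bigr\}.
\]
For every attendance curve and every $s$, the right-hand side equals the infimum of $\SB_s$ over all instances with exactly that curve.
\end{theorem}

Valuations are unrestricted in this theorem. One consequence concerns the Vickrey--Clarke--Groves (VCG) mechanism. Suppose that, at every attendance rate, its expected deficit is at most $\kappa-1$ times its expected GFT, where $\kappa>1$. Then a fraction $x$ of the subsidy $(\kappa-1)\FB$ guarantees a fraction $\kappa x^{1-1/\kappa}-(\kappa-1)x$ of the first best, and this is tight (Corollary~\ref{cor:vcg}). Running VCG with probability $x$ obtains only the fraction $x$.

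\paragraph{Combinatorial markets.}
Our second theorem concerns markets of bilateral trades under any downward-closed constraint, in which each agent's net value for her set of trades is submodular or, more generally, XOS. Both sides may have multi-dimensional types.

\begin{theorem}[informal; see Theorem~\ref{thm:comb}]
Every such market satisfies
\[
 \SB_{\delta\FB}\ge(2\sqrt\delta-\delta)\,\FB\quad(0\le\delta\le1),
 \qquad\text{and}\qquad
 \SB_0\ge\sqrt{\Pi\cdot\FB}.
\]
Both bounds are tight, even for one buyer with a coverage valuation who faces single-item sellers under no feasibility constraint.
\end{theorem}

Hence no constant fraction of the first best can be guaranteed without a subsidy once valuations are submodular. Small subsidies repair much of the loss: $1\%$ of the first best guarantees $19\%$, and $8.6\%$ restores the half guarantee. Theorem~\ref{thm:comb} gives the exact frontier as a joint function of the subsidy and of $\Pi/\FB$. For XOS buyers and single-item sellers, the fraction $2\sqrt\delta-\delta$ is also attainable in dominant strategies (Proposition~\ref{prop:dsic}). For additive markets, the sharper bounds of~\cite{BLWZ,BCWWX} are not implied by ours.

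\subsection{Technical overview}

Write $\cB$ for a mechanism's expected profit and $\cU$ for the agents' total expected utility. As in~\cite{BLWZ}, dualizing the budget constraint reduces the problem to a one-parameter family of objectives, which we write as $\cB+z\cU$ with $0<z\le1$. The analysis has three parts.

\begin{itemize}[leftmargin=*]
\item \textbf{Selling surrogate types.}
We simulate the efficient rule of the market with attendance rate $\theta$. Each agent buys the type that represents her in the simulation. Every type is supplied in $\theta$ times its prior probability, and absence is free. At market-clearing prices, an agent could always buy her own type. Her utility plus the price of that type is therefore at least the value that the type receives in the simulation. Averaging gives $\cB+\theta\cU\ge\varphi(\theta)$. The prices can be taken above the VCG prices, which gives $\cU\le\varphi'(\theta)$.

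\item \textbf{Realizing any curve by a public project.}
Agents with equal-revenue values keep almost all of their benefit as information rent. A project whose cost is $z$ times its expected benefit then adds almost nothing to $\cB+z\cU$. We let the size of the project depend on the number of participants so that a prescribed attendance curve is reproduced exactly.

\item \textbf{Creating a fixed cost with substitutes.}
A submodular market has no fixed costs, but an information rent can act as one. In our example, each buyer type enjoys a bonus from owning any one item meant for a lower type. Serving the lower type thus costs the full rent, however few items she receives. The sellers then face the public-project problem above.
\end{itemize}

\subsection{Related work}

\paragraph{Bilateral trade and matching markets.}
Deng, Mao, Sivan, and Wang~\cite{DMSW} proved that the bilateral second best is within a constant of the first best, and Liu, Qin, Ren, and Wang~\cite{LQRW} showed that the optimal constant is $1/2$. For matching markets, the offering mechanisms of Br\"ustle, Cai, Wu, and Zhao~\cite{BCWZ} obtain a constant fraction of the first best~\cite{BRTW}, whose exact value is $1/e$~\cite{BWZ}. The second-best ratio there is $1/2$~\cite{BLWZ,LQW}.

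\paragraph{Multi-dimensional markets.}
Cai, Goldner, Ma, and Zhao~\cite{CGMZ} study a constrained-additive buyer. Rubinstein, Tan, and Zhou~\cite{RTZ} obtain constant guarantees for XOS buyers and one additive seller when types are independent across items. We assume independence only across agents, and our hard buyer's values are correlated across items.

\paragraph{Deficits and public goods.}
The cost of \emph{full} efficiency has been characterized under several solution concepts~\cite{MM,LHB,Yen}. Our concern is with smaller budgets. Our upper bounds build on the difficulty of financing a public good from many privately informed beneficiaries~\cite{MP,Nor}.

\paragraph{Relation to the closest results.}
The frontier question and its Lagrangian form are from~\cite{BLWZ}. Bergemann, Cai, Wang, Wu, and Xu~\cite{BCWWX} prove their additive theorem using Markov chains built from dual solutions, together with a random thinning of the agents. They observe that, in bilateral trade, stopping the chains independently yields the coefficient that we write as $z^2$, and they improve on it by coupling the stopping times. We show that $z^2$ remains valid for XOS markets and is optimal there.

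Matching agents to surrogate types is due to Bei and Huang~\cite{BH} and to Hartline, Kleinberg, and Malekian~\cite{HKM}; see~\cite{COVZ} for its use in revenue maximization. Our addition is to make the surrogates scarce and to use the resulting prices to finance the market. Comparing these prices with VCG prices uses the lattice argument familiar from assignment games~\cite{SS}. The attendance curve is the diagonal of Owen's multilinear extension~\cite{Owen}. Finally, our tight instances offer a deterministic alternative to many concentrated random gains, a device also used in~\cite{BWZ}.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:program} records the Lagrangian formula and a bound on information rents. Section~\ref{sec:general} proves the general theorem, and Section~\ref{sec:comb} treats combinatorial markets. Section~\ref{sec:concl} lists open questions.

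\section{Preliminaries}\label{sec:prelim}

\subsection{Model and setup}

An \emph{instance} $\cI$ has a finite set $N$ of agents and a finite set $O$ of outcomes. Each outcome $o$ has a set $N(o)\subseteq N$ of participants, and some outcome, the status quo, has none. Agent $i$ draws a type $t_i$ from a known distribution $f_i$ with finite support $T_i$, independently of the other agents. Her value $v_i(t_i,o)\in\R$ is measured relative to the status quo, and we require only that
\[
 v_i(t_i,o)=0\qquad\text{whenever } i\notin N(o).
\]
Utility is value minus payment. Costs are negative values, and a publicly known cost may be divided among the participants. Externalities are allowed, since $N(o)$ may contain everyone whom $o$ affects.

\subsection{Incentives, rationality, and the budget}

A mechanism maps each report profile in $\prod_iT_i$ to a lottery over outcomes and a signed payment for each agent. It is \emph{BIC} if truthful reporting maximizes each type's expected utility when the others are truthful. It is \emph{interim IR} if this utility, $u_i(t_i)$, is nonnegative. We call a mechanism with both properties \emph{admissible}. For an admissible mechanism, define
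\[
 \cB:=\E[\text{sum of payments}],\qquad
 \cU:=\sum_i\E[u_i(t_i)],\qquad
 \cG:=\E\Bigl[\sum_iv_i(t_i,o)\Bigr]=\cB+\cU .
\]
Thus $\cG$ is its GFT. A subsidy $s\ge0$ imposes the constraint $\cB\ge-s$.

With at least two agents, this constraint can be made to hold with equality at every profile by a standard transformation~\cite{BN,BLWZ}. Rebate a constant so that the interim payments $m_i(t_i)$ have means summing to $-s$, and charge agent $i$
\[
 m_i(t_i)-\frac1{|N|-1}\sum_{j\ne i}\bigl(m_j(t_j)-\E m_j\bigr).
\]
The interim payments are unchanged, and the charges always sum to $-s$. In particular, $s=0$ corresponds to strong budget balance.

\subsection{Benchmarks and the attendance curve}

For $S\subseteq N$, let
\[
 W(S,t):=\max_{o:\,N(o)\subseteq S}\ \sum_{i\in S}v_i(t_i,o),
 \qquad w(S):=\E_t[W(S,t)].
\]
Both are nondecreasing in $S$ and vanish at $S=\varnothing$. The benchmarks are
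\[
 \FB:=w(N),\qquad \SB_s:=\max\{\cG:\cB\ge-s\},\qquad \Pi:=\max\cB,
\]
where the maxima range over admissible mechanisms. Note that $0\le\Pi\le\FB$.

\begin{definition}[Attendance curve]
Let $R_\theta$ contain each agent independently with probability $\theta$. The \emph{attendance curve} of $\cI$ is the polynomial $\varphi_{\cI}(\theta):=\E[w(R_\theta)]$ on $[0,1]$.
\end{definition}

The curve is nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=\FB$. Differentiating in each agent's attendance probability gives
\begin{equation}\label{eq:derivative}
 \varphi'(\theta)=\sum_{i\in N}\E\bigl[w(R_\theta\cup\{i\})-w(R_\theta\setminus\{i\})\bigr].
\end{equation}
When VCG is run on a set $S$, it leaves $i\in S$ the utility $W(S,t)-W(S\setminus\{i\},t)$. Its expected deficit on $R_\theta$ is therefore $\theta\varphi'(\theta)-\varphi(\theta)$.

\section{The Second-Best Program}\label{sec:program}

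For $0<z\le1$, define
\[
 V(z):=\max\{\cB+z\cU\}=\max\{\cG-(1-z)\cU\},
\]
again over admissible mechanisms. Since $\cU\ge0$, we have $\Pi\le V(z)\le\FB$.

\begin{proposition}\label{prop:duality}
For every instance and every $s\ge0$,
\[
 \SB_s=\inf_{0<z\le1}\frac{V(z)+(1-z)s}{z}.
\]
\end{proposition}

\begin{proof}
In terms of outcome probabilities and expected payments, the admissible mechanisms form a polyhedron on which $\cG$ and $\cB$ are linear. The program defining $\SB_s$ is feasible, by the status quo, and is bounded by $\FB$. Linear programming duality gives $\SB_s=\inf_{\alpha\ge0}\max\{\cG+\alpha(\cB+s)\}$. Substituting $z=1/(1+\alpha)$ turns $\cG+\alpha\cB$ into $(\cB+z\cU)/z$ and $\alpha$ into $(1-z)/z$.
\end{proof}

Both of our upper bounds use a discrete equal-revenue distribution. For an integer $m\ge1$, put $\eta:=2/(m+2)$. Let $\mathrm{ER}_\eta$ be the law of a variable $X$ supported on the points $x_l=\eta2^l$, $0\le l\le m$, with $\Pr[X\ge x_l]=2^{-l}$. Then $\E X=\eta(m/2+1)=1$, and $\eta$ can be made arbitrarily small.

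\begin{lemma}[Information rent]\label{lem:rent}
Suppose that agent $i$ has type $X\sim\mathrm{ER}_\eta$ and value $Xy(o)+y^0(o)$, where $y$ and $y^0$ are fixed functions and $0\le y\le\bar y$. In every admissible mechanism,
\[
 \E[u_i(X)]\ge\E[Xy(o)]-\eta\bar y .
\]
\end{lemma}

\begin{proof}
Let $y_l$ be the expectation of $y(o)$ when she reports $x_l$. BIC gives $u_i(x_{l+1})-u_i(x_l)\ge(x_{l+1}-x_l)y_l=x_ly_l$. Since $u_i(x_0)\ge0$,
\[
 \E[u_i(X)]\ge\sum_{l<m}\Pr[X\ge x_{l+1}]\,x_ly_l=\sum_{l<m}\Pr[X=x_l]\,x_ly_l .
\]
The only term of $\E[Xy(o)]$ missing on the right is $2^{-m}x_my_m\le\eta\bar y$.
\end{proof}

\section{The Attendance Curve Determines the Worst-Case Frontier}\label{sec:general}

For an attendance curve $\varphi$, recall that
\[
 \widehat\varphi(z)=\max_{z\le\theta\le1}\bigl\{\varphi(\theta)-(\theta-z)\varphi'(\theta)\bigr\}.
\]
This is the largest value at $z$ of a tangent drawn at or to the right of $z$. We always have $\widehat\varphi\ge\varphi$, with equality when $\varphi$ is convex. The theorem below also allows a lower bound $P$ on the optimal profit. Taking $P=0$ removes that condition.

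\begin{theorem}[General frontier]\label{thm:main}
Let $\varphi$ be the attendance curve of some instance, let $s\ge0$, and let $0\le P\le\varphi(1)$. Then
\[
 \inf\bigl\{\SB_s(\cJ):\ \varphi_{\cJ}=\varphi,\ \Pi(\cJ)\ge P\bigr\}
 =\inf_{0<z\le1}\frac{\max\{P,\widehat\varphi(z)\}+(1-z)s}{z}.
\]
The infimum on the left ranges over instances with any number of agents. It is approached by symmetric instances with single-dimensional types.
\end{theorem}

\subsection{A market for surrogate types}

\begin{lemma}[Surrogate mechanism]\label{lem:surrogate}
For every instance and every $0<\theta\le1$, some admissible mechanism satisfies
\[
 \cB+\theta\cU\ge\varphi(\theta)\qquad\text{and}\qquad\cU\le\varphi'(\theta).
\]
\end{lemma}

\begin{proof}
A \emph{surrogate} for agent $i$ is an element of $T_i\cup\{\bot\}$, where $\bot$ stands for absence. Let $g_i$ give probability $\theta f_i(t)$ to each $t\in T_i$ and probability $1-\theta$ to $\bot$. For a surrogate profile $r$, let $R(r):=\{j:r_j\ne\bot\}$, write $W(r):=W(R(r),r)$, and fix an outcome $o^*(r)$ attaining this maximum. Define
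\[
 \nu_i(t,r_i):=\E_{r_{-i}\sim g_{-i}}\bigl[v_i\bigl(t,o^*(r_i,r_{-i})\bigr)\bigr].
\]
Then $\nu_i(t,\bot)=0$, and
\begin{equation}\label{eq:diagonal}
 \sum_i\theta\,\E_{t\sim f_i}[\nu_i(t,t)]=\E_{r\sim g}[W(r)]=\varphi(\theta).
\end{equation}

\emph{Step 1: market-clearing prices.}
Fix $i$. Let $\mu_i$ maximize $\E[\nu_i(t,r_i)]$ over all couplings of $t\sim f_i$ and $r_i\sim g_i$. For prices $p\in\R^{T_i}$, extended by $p(\bot)=0$, put
\[
 u_p(t):=\max_{r_i\in T_i\cup\{\bot\}}\{\nu_i(t,r_i)-p(r_i)\}\ge0,
 \qquad
 D(p):=\E_{t\sim f_i}[u_p(t)+\theta p(t)].
\]
The dual of the transportation problem defining $\mu_i$ minimizes $\E_{f_i}u+\E_{g_i}p$ subject to $u(t)+p(r_i)\ge\nu_i(t,r_i)$. Adding a constant to $u$ and subtracting it from $p$ changes nothing, so we may normalize $p(\bot)=0$. The dual is then $\min_pD(p)$, and the minimum is attained. By complementary slackness, every minimizer $p$ satisfies
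\begin{equation}\label{eq:slack}
 \nu_i(t,r_i)-p(r_i)=u_p(t)\qquad\text{whenever }\mu_i(t,r_i)>0.
\end{equation}

\emph{Step 2: the prices can be taken above the VCG prices.}
Define
\[
 \bar u_i(t):=\E_{r_{-i}}\bigl[W(t,r_{-i})-W(\bot,r_{-i})\bigr]\ge0,
 \qquad \bar p(t):=\nu_i(t,t)-\bar u_i(t).
\]
For $t'\in T_i$, the quantity $\nu_i(t,t')-\bar p(t')$ is the expected surplus of $o^*(t',r_{-i})$, evaluated at the types $(t,r_{-i})$, minus $\E[W(\bot,r_{-i})]$. It is at most $\bar u_i(t)$, with equality at $t'=t$. Hence $u_{\bar p}=\bar u_i$.

Let $p$ minimize $D$, and let $p^+$ and $p^-$ be the coordinatewise maximum and minimum of $p$ and $\bar p$. We have $u_{p^-}=\max\{u_p,u_{\bar p}\}$ and $u_{p^+}\le\min\{u_p,u_{\bar p}\}$, so
\[
 D(p^+)+D(p^-)\le D(p)+D(\bar p).
\]
Moreover, $u_{p^-}(t)+p^-(t)\ge\nu_i(t,t)$ and $u_{p^-}\ge\bar u_i$, so
\[
 D(p^-)=\theta\,\E[u_{p^-}+p^-]+(1-\theta)\E[u_{p^-}]
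 \ge\theta\,\E[\nu_i(t,t)]+(1-\theta)\E[\bar u_i]=D(\bar p).
\]
It follows that $D(p^+)\le D(p)$. Thus $p_i:=p^+$ also minimizes $D$, and $u_{p_i}\le\bar u_i$.

\emph{Step 3: the mechanism.}
Given reports $(t_i)$, draw $r_i\sim\mu_i(\cdot\mid t_i)$ independently for each agent. Charge agent $i$ the price $p_i(r_i)$ and implement $o^*(r)$.

If the other agents are truthful, their surrogates have law $g_{-i}$. An agent of type $t$ who is assigned $r_i$ therefore expects $\nu_i(t,r_i)-p_i(r_i)\le u_{p_i}(t)$. By~\eqref{eq:slack}, a truthful report attains this bound. The mechanism is thus admissible, with $u_i=u_{p_i}$. Agent $i$ pays $\theta\,\E_{f_i}[p_i]$ in expectation, so~\eqref{eq:diagonal} gives
\[
 \cB+\theta\cU=\sum_i\theta\,\E_{t\sim f_i}\bigl[p_i(t)+u_{p_i}(t)\bigr]
 \ge\sum_i\theta\,\E_{t\sim f_i}[\nu_i(t,t)]=\varphi(\theta).
\]
Finally, $\cU\le\sum_i\E_{f_i}[\bar u_i]=\varphi'(\theta)$ by~\eqref{eq:derivative}.
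\end{proof}

For $z\le\theta$, this mechanism has
\[
 \cB+z\cU=\cB+\theta\cU-(\theta-z)\cU\ge\varphi(\theta)-(\theta-z)\varphi'(\theta).
\]
Consequently, every instance satisfies
\begin{equation}\label{eq:lower}
 V(z)\ge\max\{\Pi,\widehat\varphi(z)\}\qquad(0<z\le1).
\end{equation}

\subsection{Tight instances for every curve}

\begin{lemma}\label{lem:project}
Let $\varphi$ be the attendance curve of an instance $\cI$. Fix $0<z<1$, $0\le P\le\varphi(1)$, and $\varepsilon>0$. There is a symmetric instance $\cJ$ with single-dimensional types such that
\[
 \varphi_{\cJ}=\varphi,\qquad\Pi(\cJ)\ge P,\qquad V_{\cJ}(z)\le\max\{P,\widehat\varphi(z)\}+3\varepsilon .
\]
\end{lemma}

\begin{proof}
Put $C:=\max\{P,\widehat\varphi(z)\}+\varepsilon$ and $\bar a:=\varphi(1)/(1-z)$. Choose $\eta$ with $\bar a\eta\le\varepsilon$. Let $X_1,\dots,X_n$ be independent with law $\mathrm{ER}_\eta$, where $n$ will be large, and write $X(S):=\sum_{i\in S}X_i$.

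\emph{Step 1: symmetrizing the curve.}
Pad $\cI$ to $n$ agents by adding agents who participate in no outcome. Let $w_k$ be the average of $w(S)$ over the sets of size $k$. Then $0=w_0\le\dots\le w_n=\varphi(1)$, and
\begin{equation}\label{eq:bernstein}
 \varphi(\theta)=\sum_{k=0}^n\binom nk\theta^k(1-\theta)^{n-k}w_k .
\end{equation}
Expand $w(S)=\sum_{A\subseteq S}\beta_A$. Only sets $A$ of original agents have nonzero coefficients, and these do not depend on $n$. With $(k)_d$ denoting the falling factorial,
\[
 \varphi(\theta)=\sum_A\beta_A\theta^{|A|},\qquad
 w_k=\sum_A\beta_A\frac{(k)_{|A|}}{(n)_{|A|}} .
\]
Since $(k+1)_d-(k)_d=d\,(k)_{d-1}$, we obtain, uniformly in $k$,
\[
 w_k=\varphi(k/n)+O(1/n),\qquad n(w_{k+1}-w_k)=\varphi'(k/n)+O(1/n).
\]
For every $\theta\in[0,1]$ we have $\varphi(\theta)-(\theta-z)^+\varphi'(\theta)\le\widehat\varphi(z)$; for $\theta<z$ this follows from monotonicity. Hence, for all large $n$,
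\begin{equation}\label{eq:tangent}
 w_k-C\le n(w_{k+1}-w_k)\,(k/n-z)^+\qquad(0\le k<n).
\end{equation}

\emph{Step 2: the size of the project.}
Let $h_k:=\E\bigl[(X(\{1,\dots,k\})/n-z)^+\bigr]$. Jensen's inequality gives $h_k\ge(k/n-z)^+$, and $\E X_{k+1}=1$ gives $h_{k+1}\le h_k+1/n$. If $w_k>C$, then $h_k>0$: use~\eqref{eq:tangent} for $k<n$, and $z<1$ for $k=n$. We may therefore define
\[
 b_k:=\min\{w_k,C\},\qquad
 a_k:=\begin{cases}(w_k-C)/h_k,&w_k>C,\\0,&w_k\le C,\end{cases}
\]
so that $b_k+a_kh_k=w_k$ and $a_0=b_0=0$. The sequence $(b_k)$ is nondecreasing, and we claim that $(a_k)$ is too. If $a_k>0$ and $k<n$, then~\eqref{eq:tangent} gives $a_k\le n(w_{k+1}-w_k)$. Thus
\[
 a_kh_{k+1}\le a_kh_k+a_k/n\le w_{k+1}-C,
\]
which means $a_k\le a_{k+1}$. In particular, $a_k\le a_n\le\bar a$ for all $k$.

\emph{Step 3: the instance.}
The instance $\cJ$ has agents $N=\{1,\dots,n\}$ with types $X_i$. An outcome is a pair $(S,\xi)$, where $S$ is the set of participants and $\xi\in\{0,1\}$ indicates whether the project is built. Agent $i\in S$ has value
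\[
 \frac{b_{|S|}}{|S|}+\xi\,a_{|S|}\Bigl(\frac{X_i}{n}-\frac z{|S|}\Bigr).
\]
The surplus of $(S,\xi)$ is $b_{|S|}+\xi a_{|S|}(X(S)/n-z)$. Because $(a_k)$ and $(b_k)$ are nondecreasing and types are positive, the largest surplus available to a set $R$ is
\[
 b_{|R|}+a_{|R|}\bigl(X(R)/n-z\bigr)^+ .
\]
Its expectation is $w_{|R|}$, so $\varphi_{\cJ}=\varphi$ by~\eqref{eq:bernstein}. Always choosing $(N,0)$ and charging each agent $b_n/n$ shows that $\Pi(\cJ)\ge b_n\ge P$.

Now take any admissible mechanism. Apply Lemma~\ref{lem:rent} to each agent $i$, with $y(S,\xi)=\xi a_{|S|}\1\{i\in S\}/n\le\bar a/n$. Summing gives $\cU\ge\E[\xi a_{|S|}X(S)/n]-\eta\bar a$. Therefore
\[
 \cG-(1-z)\cU
 \le C+z\,\E\bigl[\xi a_{|S|}(X(S)/n-1)\bigr]+\eta\bar a
 \le C+\bar a\,\E\bigl|X(N)/n-1\bigr|+\varepsilon .
\]
By the law of large numbers, the middle term is at most $\varepsilon$ for large $n$.
\end{proof}

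\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:duality} and~\eqref{eq:lower} show that the left-hand side is at least the right-hand side. Conversely, for each $z<1$, Lemma~\ref{lem:project} and Proposition~\ref{prop:duality} give an eligible instance with
\[
 \SB_s\le\frac{\max\{P,\widehat\varphi(z)\}+3\varepsilon+(1-z)s}{z},
\]
where $\varepsilon>0$ is arbitrary. At $z=1$ the expression in the theorem equals $\varphi(1)$, which bounds $\SB_s$ in each of these instances.
\end{proof}

\subsection{Application to bounded VCG deficits}

\begin{corollary}\label{cor:vcg}
Fix a real $\kappa>1$. Suppose that, for every $\theta\in[0,1]$, the expected VCG deficit on $R_\theta$ is at most $(\kappa-1)\varphi(\theta)$. Then, for $0\le x\le1$,
\[
 \SB_{x(\kappa-1)\FB}\ge\bigl(\kappa x^{1-1/\kappa}-(\kappa-1)x\bigr)\FB,
 \qquad\text{and}\qquad
 \SB_0\ge\Pi^{1-1/\kappa}\,\FB^{1/\kappa}.
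\]
Over the instances satisfying the hypothesis, the first bound is tight for every $x$, and the second is tight for every prescribed lower bound on $\Pi/\FB$.
\end{corollary}

\begin{proof}
The hypothesis reads $\theta\varphi'(\theta)\le\kappa\varphi(\theta)$. Thus $\varphi(\theta)/\theta^\kappa$ is nonincreasing, and $\varphi(z)\ge z^\kappa\FB$. Theorem~\ref{thm:main} gives
\[
 \SB_s\ge\inf_{0<z\le1}\frac{\max\{\Pi,z^\kappa\FB\}+(1-z)s}{z}.
\]
For the first bound, discard $\Pi$; the infimum is then at $z=x^{1/\kappa}$. For the second, set $s=0$; if $\FB>0$, the infimum is at $z=(\Pi/\FB)^{1/\kappa}$. In both cases $z=0$ is understood as a limit.

For tightness, take $m$ agents with no private information, where each set $S$ can create and equally share the surplus $(|S|/m)^\kappa$. The hypothesis holds because $k(k^\kappa-(k-1)^\kappa)\le\kappa k^\kappa$. The curve $\varphi_m$ is the $m$th Bernstein polynomial of $\theta^\kappa$, so it is convex and converges to $\theta^\kappa$. The hypothesis depends only on the curve. Apply Theorem~\ref{thm:main} to $\varphi_m$, for which $\widehat\varphi_m=\varphi_m$, and let $m\to\infty$ for each fixed $z$.
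\end{proof}

\section{Combinatorial Markets}\label{sec:comb}

The instances of Lemma~\ref{lem:project} are public projects, so Theorem~\ref{thm:main} leaves open whether markets for private goods do better. Additive markets do~\cite{BLWZ,BCWWX}. This section shows that submodular markets do not.

\subsection{The square-root frontier}

A set function $v$ with $v(\varnothing)=0$ is \emph{signed XOS} if every set $A$ has an additive function $\lambda$, with weights of either sign, such that $\lambda(A)=v(A)$ and $\lambda(A')\le v(A')$ for all $A'\subseteq A$. This class contains the additive functions and the usual XOS valuations, which are maxima of nonnegative additive functions. It contains every submodular function with $v(\varnothing)=0$, monotone or not: take the marginal values along any ordering of $A$. It therefore also describes sellers with supermodular costs.

\begin{definition}[Combinatorial market]
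A \emph{combinatorial market} has a finite set of trades, each between two distinct agents. The outcomes form a downward-closed family of sets of trades, and the participants of an outcome are the parties to its trades. Each type's value is a signed XOS function of that agent's own trades.
\end{definition}

A \emph{combinatorial double auction} is the following special case. Each seller owns one item and has a scalar cost, each buyer has an XOS valuation on sets of items, and each item may go to at most one buyer. A \emph{coverage} valuation is a nonnegative combination of functions $S\mapsto\1\{S\cap A\ne\varnothing\}$. Such valuations are monotone and submodular, and hence XOS.

For $\delta,\pi\in[0,1]$, let $\gamma(\delta,\pi)$ be the infimum of $\SB_{\delta\FB}/\FB$ over all combinatorial markets with $\FB>0$ and $\Pi\ge\pi\FB$.

\begin{theorem}[Combinatorial frontier]\label{thm:comb}
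For all $\delta,\pi\in[0,1]$,
\[
 \gamma(\delta,\pi)=
 \begin{cases}
  2\sqrt\delta-\delta,&\pi\le\delta,\\[2pt]
  \sqrt\pi+\delta\bigl(1/\sqrt\pi-1\bigr),&\pi>\delta .
 \end{cases}
\]
In particular, $\gamma(\delta,0)=2\sqrt\delta-\delta$ and $\gamma(0,\pi)=\sqrt\pi$. The infimum is approached by combinatorial double auctions with one buyer, all of whose types are coverage valuations.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{@{}lccccccc@{}}
\toprule
subsidy $\delta$ & $0$ & $0.01$ & $0.05$ & $0.1$ & $0.25$ & $0.5$ & $1$\\
\midrule
matching markets~\cite{BLWZ} & $0.5$ & $0.5662$ & $0.6647$ & $0.7350$ & $0.8545$ & $0.9490$ & $1$\\
combinatorial markets & $0$ & $0.1900$ & $0.3972$ & $0.5325$ & $0.7500$ & $0.9142$ & $1$\\
\bottomrule
\end{tabular}
\caption{The worst-case fraction of the first best under a subsidy of $\delta\FB$.}
\end{table}

The theorem rests on two lemmas.

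\begin{lemma}\label{lem:xos}
Every combinatorial market satisfies $\varphi(z)\ge z^2\FB$ for $0\le z\le1$.
\end{lemma}

\begin{proof}
Fix a type profile $t$ and an efficient set of trades $A$. Let $\lambda_i$ be an additive function supporting agent $i$'s value at her part of $A$. Keep the trades of $A$ whose two parties both lie in $R_z$. The remaining set is feasible, and each trade survives with probability exactly $z^2$. Each agent's value for her surviving trades is at least their $\lambda_i$-weight. The expected surplus is therefore at least $z^2W(N,t)$.
\end{proof}

\begin{lemma}[Tightness for coverage valuations]\label{lem:coverage}
For every $0<z<1$ and $\varepsilon>0$, some combinatorial double auction with one coverage buyer has $\FB>0$ and
\[
 \Pi\ge(z^2-\varepsilon)\FB,\qquad V(z)\le(z^2+\varepsilon)\FB .
\]
\end{lemma}

Lemma~\ref{lem:coverage} is proved in Section~\ref{sec:coverage}.

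\begin{proof}[Proof of Theorem~\ref{thm:comb}]
Theorem~\ref{thm:main} and Lemma~\ref{lem:xos} give
\[
 \gamma(\delta,\pi)\ge\inf_{0<z\le1}\frac{\max\{\pi,z^2\}+(1-z)\delta}{z}.
\]
The expression is nonincreasing for $z\le\sqrt\pi$ and equals $z+\delta/z-\delta$ for $z\ge\sqrt\pi$. Its infimum is thus at $z_*:=\max\{\sqrt\pi,\sqrt\delta\}$, as a limit if $z_*=0$, and has the stated value.

If $z_*=1$, that value is $1$, and it is attained by a single profitable trade with known value and cost. Otherwise, fix $z\in(z_*,1)$ and $0<\varepsilon<z^2-\pi$. The market of Lemma~\ref{lem:coverage} has $\Pi\ge\pi\FB$. By Proposition~\ref{prop:duality}, it has $\SB_{\delta\FB}/\FB\le z+\delta/z-\delta+\varepsilon/z$. Let $\varepsilon\downarrow0$ and then $z\downarrow z_*$.
\end{proof}

\paragraph{Remark.}
The leading term persists for subadditive values. Suppose that every trade joins a buyer and a seller, and replace the XOS condition by $v(A\cup A')\le v(A)+v(A')$ for disjoint $A,A'$. Color the agents independently and uniformly with $r$ colors. For each ordered pair of colors, the buyers of the first and the sellers of the second form a set distributed as $R_{1/r}$. These $r^2$ submarkets partition the efficient trades, so $\varphi(1/r)\ge\FB/r^2$. Taking $r=\lceil1/z\rceil$ gives $\varphi(z)/z\ge\FB/y$, where $y:=1/z+3$. Theorem~\ref{thm:main} now guarantees the fraction $\inf_y\{1/y+(y-4)\delta\}\ge2\sqrt\delta-4\delta$. Coverage valuations are subadditive, so the upper bound $2\sqrt\delta-\delta$ still applies.

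\subsection{Tight coverage instances}\label{sec:coverage}

\begin{proof}[Proof of Lemma~\ref{lem:coverage}]
We use parameters $K,M,\eta,n,\Lambda$, chosen in this order, with $M\ge\max\{2,1/(1-z)\}$.

\emph{Step 1: the market.}
For each level $l\in\{1,\dots,K\}$ there are two \emph{blocks} of items: a set $J_l$ of $n$ items and a singleton $\{d_l\}$. Let $\ell(j)$ be the level of item $j$. Put $J_{\le k}:=J_1\cup\dots\cup J_k$, with $J_{\le0}=\varnothing$, and $J:=J_{\le K}$. Let $H$ be the graph joining every two items that lie in different blocks. For a bundle $S$, let $e(S)$ count the edges of $H$ inside $S$, and let
\[
 \operatorname{cov}(S)=\sum_{j\in S}\deg(j)-e(S)
\]
count the edges that meet $S$.

The buyer has type $k\in\{1,\dots,K\}$ with probability $f_k:=M^{-k}/Z$, where $Z:=\sum_{k=1}^KM^{-k}\le1$. Her valuation is
\[
 v_k(S):=\Lambda\operatorname{cov}(S)+\Lambda\,\bigl|\{j\in S:\ell(j)\le k\}\bigr|+zM^k\,\1\{S\cap J_{\le k-1}\ne\varnothing\}.
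\]
Each of the three terms is a coverage function. The seller of item $j$ has cost
\[
 c_j:=\Lambda(\deg(j)+1)-y_j,\qquad
 y_j:=\begin{cases}M^lX_j/n,&j\in J_l,\\ z^2M^l,&j=d_l,\end{cases}
\]
where the $X_j$ are independent with law $\mathrm{ER}_\eta$. Choose $\Lambda$ larger than $M^K$ plus the largest possible value of $\sum_jy_j$. All costs are then positive. Writing $c(S)$ and $y(S)$ for sums over $S$, the surplus of a bundle is
\begin{equation}\label{eq:surplus}
 v_k(S)-c(S)=y(S)+zM^k\1\{S\cap J_{\le k-1}\ne\varnothing\}
 -\Lambda\Bigl(e(S)+\bigl|\{j\in S:\ell(j)>k\}\bigr|\Bigr).
\end{equation}
It is negative unless $S$ lies within one block of level at most $k$.

\emph{Step 2: first best and profit.}
Let $\Delta:=\max_l\bigl|\frac1n\sum_{j\in J_l}X_j-1\bigr|$. For type $k$, the bundle $J_k$ has expected surplus $M^k$. By~\eqref{eq:surplus} and $z+1/M\le1$, no bundle has surplus above $(1+\Delta)M^k$. Since $f_kM^k=1/Z$,
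\begin{equation}\label{eq:fb}
 K/Z\le\FB\le(1+\E\Delta)\,K/Z .
\end{equation}
Consider the mechanism that sells $d_k$ at price $\Lambda(\deg(d_k)+1)$ to a buyer who reports $k$, and pays its seller her known cost. The buyer gets utility $0$ from reporting her own type or a lower one, and $-\Lambda$ from reporting a higher one. This mechanism is admissible, so
\begin{equation}\label{eq:profit}
 \Pi\ge\sum_kf_kz^2M^k=z^2K/Z\ge(z^2-\E\Delta)\FB .
\end{equation}

\emph{Step 3: information rents.}
Fix any admissible mechanism, and let $S$ be the random bundle sold. Lemma~\ref{lem:rent} applies to each seller in $J_l$ with $\bar y=M^l/n$. The other sellers have nonnegative utility. The sellers' total expected utility is therefore at least
\[
 \E[y(S\cap J)]-\eta KM^K .
\]
For $k<K$ and every bundle $S$,
\[
 v_{k+1}(S)-v_k(S)\ge z(M-1)M^k\,\1\{S\cap J_{\le k}\ne\varnothing\}.
\]
Type $k+1$ can report $k$, and type $k$ has nonnegative utility. The utility of type $k+1$ is thus at least the expectation of the right-hand side given the report $k$. Since $f_{k+1}=f_k/M$, the buyer's expected utility is at least
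\[
 \sum_{k<K}f_k\,z(1-1/M)M^k\,\Pr[S\cap J_{\le k}\ne\varnothing\mid k].
\]
Combining the two bounds gives
\begin{equation}\label{eq:virtual}
 \cG-(1-z)\cU\le\eta KM^K+\sum_{k=1}^Kf_k\,\E[\Psi_k(S)\mid k],
\end{equation}
where $\Psi_K(S):=v_K(S)-c(S)$ and, for $k<K$,
\[
 \Psi_k(S):=v_k(S)-c(S)-(1-z)\,y(S\cap J)-z(1-z)(1-1/M)M^k\,\1\{S\cap J_{\le k}\ne\varnothing\}.
\]

\emph{Step 4: bounding every bundle.}
We have $\Psi_K\le(1+\Delta)M^K$. For $k<K$, equation~\eqref{eq:surplus} leaves four cases.
\begin{itemize}
\item If $S$ is empty, or does not lie within one block of level at most $k$, then $\Psi_k(S)\le0$.
\item If $S=\{d_l\}$ with $l\le k$, then $\Psi_k(S)/M^k\le z^2$.
\item If $\varnothing\ne S\subseteq J_k$, then $\Psi_k(S)/M^k\le z(1+\Delta)-z(1-z)(1-1/M)$.
\item If $\varnothing\ne S\subseteq J_l$ with $l<k$, then $\Psi_k(S)/M^k\le z+z(1+\Delta)/M-z(1-z)(1-1/M)$.
\end{itemize}
In each case $\Psi_k(S)\le(z^2+\Delta+2/M)M^k$. Substituting into~\eqref{eq:virtual}, and using~\eqref{eq:fb} and $Z\le1$, we obtain
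\[
 \frac{V(z)}{\FB}\le z^2+\frac1K+\frac2M+\eta M^K+\E\Delta .
\]
Choose $K$ and $M$ large, then $\eta$ small, and then $n$ large, so that each of the last four terms is at most $\varepsilon/4$. The choice of $n$ is possible by the law of large numbers. Together with~\eqref{eq:profit}, this proves the lemma.
\end{proof}

\subsection{Dominant strategies in combinatorial double auctions}

A mechanism is \emph{dominant-strategy incentive compatible} (DSIC) and \emph{ex-post IR} if the incentive and participation inequalities hold for every report profile of the other agents, in expectation over the mechanism's own randomness. When sellers have scalar costs, their surrogates can be assigned by rescaling ranks. This is a fixed-scale version of the rank-space contraction of~\cite{BLWZ}.

\begin{proposition}\label{prop:dsic}
For $0\le\delta\le1$, every combinatorial double auction has a DSIC and ex-post IR mechanism with expected deficit at most $\delta\FB$ and GFT at least $(2\sqrt\delta-\delta)\FB$.
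\end{proposition}

\begin{proof}
These mechanisms also form a polyhedron containing the status quo, so the proof of Proposition~\ref{prop:duality} applies to them. It suffices to find, for each $0<z\le1$, one such mechanism with $\cB+z\cU\ge z^2\FB$.

Let $Q_j(\sigma):=\min\{c:\Pr[c_j\le c]\ge\sigma\}$ for $0<\sigma\le1$. Given seller $j$'s report, draw a rank $\sigma_j$ uniformly from the interval on which $Q_j$ equals that report. Exclude her if $\sigma_j>z$. Otherwise give her the surrogate cost $\hat c_j:=Q_j(\sigma_j/z)$. Choose an assignment $(A_i)$ of the remaining items that maximizes $\sum_i(v_i(A_i)-\hat c(A_i))$, with ties broken in a fixed order, and call the maximum $\widehat W$.

Buyers make the VCG payments for this objective, so the mechanism is DSIC and ex-post IR for them. Buyer $i$'s utility is her marginal contribution to $\widehat W$. This is at most $v_i(A_i)-\hat c(A_i)$, because her items can be left unsold. The buyers' utilities thus sum to at most $\widehat W$. Their payments plus $z$ times their utilities are therefore at least $\sum_iv_i(A_i)-(1-z)\widehat W$.

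Now fix a seller $j$ and the reports and ranks of all other agents. Lowering $\hat c_j$ raises the objective by the same amount for every assignment that sells her item. Hence the item is sold exactly when $\sigma_j\le z\rho$, for some $\rho\in[0,1]$ that does not depend on her report. If $\rho=0$, she never sells and is paid nothing. Otherwise, pay her $Q_j(z\rho)$ upon a sale. A truthful seller sells only if her cost is at most this price, and keeps the item only if her cost is at least this price. So the mechanism is DSIC and ex-post IR for her too. Her expected receipt minus $z$ times her expected utility is
\[
 z\Bigl((1-z)\rho\,Q_j(z\rho)+\int_0^{z\rho}Q_j(\sigma)\,d\sigma\Bigr)
 \le z\int_0^\rho Q_j(\sigma)\,d\sigma=\E\bigl[\hat c_j\1\{j\text{ sells}\}\bigr],
\]
because $Q_j$ is nondecreasing.

Combining the two sides gives $\cB+z\cU\ge z\,\E\widehat W$. Here $\widehat W$ is the first best of a market with all the buyers, in which each seller is present independently with probability $z$ and has a cost drawn from her prior. The argument of Lemma~\ref{lem:xos}, now with survival probability $z$, gives $\E\widehat W\ge z\FB$.
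\end{proof}

By Theorem~\ref{thm:comb}, this guarantee is tight even against BIC mechanisms.

\section{Conclusion}\label{sec:concl}

For finite quasilinear environments with independent private types, the attendance curve determines the worst-case second best at every subsidy level. For submodular and XOS markets, the frontier is $2\sqrt\delta-\delta$, and the unsubsidized second best is at least $\sqrt{\Pi\cdot\FB}$. One coverage buyer suffices to make both bounds tight.

Three questions are not addressed here. Our deficit bounds hold in expectation, or at every profile under interim IR, and we do not know the frontier when both participation and the budget are required ex post. Our mechanisms use exact surplus maximization and explicit finite priors, so we make no claim of efficient computation for succinctly described markets. Finally, bilateral trade has the curve $\theta^2\FB$ and yet does strictly better than the worst case for that curve. It would be useful to find a finer statistic that yields both the Beta frontier and the square-root frontier.

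\begin{thebibliography}{BCWWX26}
\small

\bibitem[BCWWX26]{BCWWX}
D.~Bergemann, Y.~Cai, K.~Wang, J.~Wu, and R.~Xu. Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489, 2026.

\bibitem[BCWZ17]{BCWZ}
J.~Br\"ustle, Y.~Cai, F.~Wu, and M.~Zhao. Approximating gains from trade in two-sided markets via simple mechanisms. In \emph{EC}, 2017.

\bibitem[BH11]{BH}
X.~Bei and Z.~Huang. Bayesian incentive compatibility via fractional assignments. In \emph{SODA}, 2011.

\bibitem[BLWZ26]{BLWZ}
X.~Bei, B.~Li, W.~Wu, and S.~Zhou. Second-best gains from trade in matching markets. arXiv:2609.18724, 2026.

\bibitem[BN09]{BN}
T.~B\"orgers and P.~Norman. A note on budget balance under interim participation constraints: The case of independent types. \emph{Economic Theory}, 39, 2009.

\bibitem[BRTW26]{BRTW}
M.~Babaioff, A.~Rubinstein, X.~Tan, and K.~Wang. Approximating gains-from-trade in matching markets. 2026.

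\bibitem[BWZ26]{BWZ}
X.~Bei, W.~Wu, and S.~Zhou. The power of simple mechanisms: A tight $e$-approximation for gains from trade in matching markets. arXiv:2609.37997, 2026.

\bibitem[CGMZ21]{CGMZ}
Y.~Cai, K.~Goldner, S.~Ma, and M.~Zhao. On multi-dimensional gains from trade maximization. In \emph{SODA}, 2021.

\bibitem[COVZ21]{COVZ}
Y.~Cai, A.~Oikonomou, G.~Velegkas, and M.~Zhao. An efficient $\varepsilon$-BIC to BIC transformation and its application to black-box reduction in revenue maximization. In \emph{SODA}, 2021.

\bibitem[DMSW22]{DMSW}
Y.~Deng, J.~Mao, B.~Sivan, and K.~Wang. Approximately efficient bilateral trade. In \emph{STOC}, 2022.

\bibitem[HKM11]{HKM}
J.~Hartline, R.~Kleinberg, and A.~Malekian. Bayesian incentive compatibility via matchings. In \emph{SODA}, 2011.

\bibitem[LHB26]{LHB}
T.~Le, S.~H\"am\"al\"ainen, and C.~Barilla. The fiscal limits of efficient trade. arXiv:2610.34460, 2026.

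\bibitem[LQRW26]{LQRW}
Z.~Liu, Y.~Qin, Z.~Ren, and Z.~Wang. Second-best bilateral trade is $1/2$ efficient. arXiv:2606.03849, 2026.

\bibitem[LQW26]{LQW}
Z.~Liu, Y.~Qin, and Z.~Wang. From bilateral trade to matching markets: Sharp gains from trade. arXiv:2609.30702, 2026.

\bibitem[MM94]{MM}
L.~Makowski and C.~Mezzetti. Bayesian and weakly robust first best mechanisms: Characterizations. \emph{Journal of Economic Theory}, 64, 1994.

\bibitem[MP90]{MP}
G.~Mailath and A.~Postlewaite. Asymmetric information bargaining problems with many agents. \emph{Review of Economic Studies}, 57, 1990.

\bibitem[MS83]{MS}
R.~Myerson and M.~Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 29, 1983.

\bibitem[Nor04]{Nor}
P.~Norman. Efficient mechanisms for public goods with use exclusions. \emph{Review of Economic Studies}, 71, 2004.

\bibitem[Owe72]{Owen}
G.~Owen. Multilinear extensions of games. \emph{Management Science}, 18, 1972.

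\bibitem[RTZ26]{RTZ}
Rubinstein, Tan, and Zhou. Work on gains from trade with XOS buyers and an additive seller, 2026. Cited as described in~\cite{BCWWX,BWZ}.

\bibitem[SS71]{SS}
L.~Shapley and M.~Shubik. The assignment game I: The core. \emph{International Journal of Game Theory}, 1, 1971.

\bibitem[Yen26]{Yen}
M.~B.~Yenmez. Self-financing efficient trade in networks. arXiv:2612.36011, 2026.

\end{thebibliography}
\end{document}
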